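# The Collapse of Price Discovery in Isotropic Kyle Equilibria with Many Assets and Unbounded Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kyle's linear equilibrium, prices reveal half of the insider's information, however many assets are traded. We show that this law can fail completely when the market maker does not know the scale of that information. Let $d$ assets pay $RG$, where $G$ is standard Gaussian and $R>0$ is an independent volatility with finite variance, and let noise orders be standard Gaussian. The one-period game has rotation-invariant equilibria. Along any sequence of them with $d\to\infty$, the share of payoff variance revealed by prices tends to zero if and only if $R$ is unbounded. If $R$ has a power tail, as it does for Student $t$ payoffs, the share has exact order $d^{-1/4}$ and the insider's profit has exact order $d^{7/8}$. For spherical mixtures whose scale is atomless and fills a bounded interval, we obtain the limiting share in closed form. The limit results concern rotation-invariant equilibria only. Existence needs no symmetry: every finite-variance prior with a density on $\mathbb R^d$ admits a pure equilibrium.

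## 1 Introduction

Kyle (1985) found that a monopolistic insider who trades once reveals exactly half of his private information. The fraction is the same in the linear equilibrium with any number of jointly Gaussian assets (Caballé and Krishnan, 1994; García del Molino et al., 2018). With one Gaussian asset there is no other equilibrium (Monteiro and Tourky, 2026). Much less is known without normality. Linear equilibria require special joint laws of payoffs and noise (Foster and Viswanathan, 1993; Bagnoli et al., 2001). Nonlinear equilibria have mostly been constructed for a single asset (e.g., Cho and El Karoui, 2000; Kühn and Lorenz, 2023; *The Price of Being Right*, 2027, Appendix A.3).

Keller and Tseng (2026) ask how price discovery works when the assets are very numerous and private information may concern any feature of their payoffs, including volatility. They look for equilibria that share the symmetries of the game. They propose one that is affine in the payoff profile, and conclude that information efficiency does not depend on the payoff specification.

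In this paper, we answer their question for isotropic (rotation-invariant) priors and isotropic equilibria, and reach a very different conclusion. By Schoenberg (1938), every infinite payoff sequence with isotropic finite sections has the form $v_i=RG_i$. Here the $G_i$ are independent standard normals and $R$ is an independent common volatility. We assume $R>0$ and $\mathbb ER^2<\infty$, and let the number $d$ of traded assets grow.

- The revealed share of payoff variance tends to zero exactly when $R$ is unbounded. The insider's order and profit per asset then vanish too (Theorem 7.1). This holds even if $R=1$ with probability $1-10^{-6}$.
- If $R$ has a power tail, the revealed share has exact order $d^{-1/4}$ and total profit has exact order $d^{7/8}$ (Theorem 7.3). In Kyle's equilibrium these are $1/2$ and $d/2$.
- If $G$ is replaced by a uniform vector of length $\sqrt d$, and $R$ is atomless with a bounded interval as its support, the limit is explicit. Kyle's one half survives only at the very top of the support (Theorem 7.5).

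These equilibria exist by Theorem 6.1. That theorem also gives a pure equilibrium for every finite-variance prior with a density. We know of no earlier proof of this for several assets.

The mechanism is signaling. Noise hides the insider's order in each asset, but over many assets it cannot hide his overall intensity, and his intensity betrays $R$. An insider with a recognized $R$ who trades $\beta$ units per asset earns $R\beta/(1+\beta^2)$ per asset. An insider with $R'\gg R$ who copies him earns nearly $R'\beta$. Each type must therefore trade less than the types above him. If there is no highest type, no positive intensity survives.

Unraveling of this kind is familiar when the trader's action is observed exactly (Spence, 1973; Riley, 1979; Glosten, 1989; Mailath and Nöldeke, 2008). Here it occurs despite exogenous noise trading in every market, the feature that normally keeps a Kyle market open.

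The proof has to overcome two difficulties. First, different types might pool on nearly the same intensity. Noise is known to restrict such outcomes in other signaling games (Carlsson and Dasgupta, 1997), but here we need a quantitative bound. We show that pooling requires the insider's cost to be sharply curved, and that Bayes' rule cannot produce this curvature once orders exceed a multiple of $d^{3/8}$. Second, the rate is governed by types whose probability vanishes with $d$. We therefore prove the bound in a scale-free form and propagate it through the whole tail of the prior.

Section 2 sets up the game. Sections 3 and 4 treat the market maker and the insider. Section 5 derives the limiting signaling game, Section 6 proves existence, and Section 7 contains the results on price discovery. Section 8 lists what remains open.

## 2 Model

### 2.1 The Trading Game

There are $d$ assets. Their payoff vector $v$ has law $\mu$, with $\mathbb E|v|^2<\infty$. A risk-neutral insider observes $v$ and submits an order $x\in\mathbb R^d$. A *strategy* is a joint law $\pi$ of $(v,x)$ with first marginal $\mu$. Randomization is allowed, and no bound or moment condition is placed on $x$.

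Noise traders submit an independent order $Z\sim\mathcal N(0,I_d)$. The market maker observes $Y=x+Z$ and quotes the posterior mean
$$
P_\pi(y)=\frac{\int v\,e^{-|y-x|^2/2}\,d\pi}{\int e^{-|y-x|^2/2}\,d\pi}.
$$
If $\pi(|x|\le B)\ge\frac12$, Jensen's inequality gives, for every convex $F\ge0$,
$$
F(P_\pi(y))\le 2\,\mathbb E[F(v)]\,e^{(|y|+B)^2/2}. \tag{1}
$$
Taking $F=|\cdot|^2$ shows that the expected cost $C_\pi(x)=x\cdot\mathbb E P_\pi(x+Z)$ is finite and smooth. The insider's value
$$
\phi(v)=\sup_{x}\{x\cdot v-C_\pi(x)\}
$$
is convex and nonnegative.

**Definition 1.** A strategy $\pi$ is an **equilibrium** if $x\cdot v-C_\pi(x)=\phi(v)$ holds $\pi$-almost surely. It is **pure** if $x$ is a function of $v$. It is **isotropic** if $(Ov,Ox)$ has law $\pi$ for every orthogonal matrix $O$.

We write $P=P_\pi(Y)$. Expected profit and **information efficiency**, in Kyle's sense of a variance share, are
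$$
\Pi=\mathbb E\phi(v),\qquad \mathrm{IE}=\frac{\mathbb E|P-\mathbb Ev|^2}{\mathbb E|v-\mathbb Ev|^2}.
$$
We often use a *replica* $(v',x')$, a conditionally independent copy of $(v,x)$ given $Y$. Random variables built from the replica carry a prime.

### 2.2 Mathematical Assumptions

The following assumption is in force in Sections 3–5 and 7, except in Lemma 4.1.

**Assumption 1.** For each $d\ge3$, the prior is rotation-invariant and $\rho=|v|$ is atomless. As $d\to\infty$, the variable $r=\rho/\sqrt d$ converges in law to some $R>0$, and $\mathbb Er^2\to\mathbb ER^2<\infty$.

Let $\bar R$ be the essential supremum of $R$. There are two main examples.

- The **Gaussian mixture** is $v=RG$, with $G\sim\mathcal N(0,I_d)$ independent of $R$.
- The **spherical mixture** is $v=R\sqrt d\,\theta$, with $R$ atomless and $\theta$ an independent uniform unit vector.

**Gaussian Case (Kyle, 1985).** If $v=G$, then $x=v$ and $P=Y/2$ form an isotropic equilibrium. It has $\mathrm{IE}=1/2$ and $\Pi=d/2$.

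**Remark 2.1.** For a Gaussian mixture, an equilibrium is isotropic as soon as the order is always some multiple of $v$. Indeed, $\phi$ is then finite and convex, with $\nabla\phi(v)=x$ parallel to $v$ almost everywhere. Hence $\phi$ is radial.

### 2.3 An Arrow–Debreu Specialization

In Keller and Tseng (2026), securities are indexed by a state $\xi$ in an interval. The insider chooses a profile $W$, and order flow is $W(\xi)\,d\xi+\sigma(\xi)\,dB_\xi$. Take smooth orthonormal functions $e_1,\dots,e_d$, the payoff profile $\eta=\eta_0+\sum_i v_ie_i/\sigma$, and the order $W=\sigma\sum_i x_ie_i$.

Then $\int W(\eta-\eta_0)\,d\xi=x\cdot v$, and integrating $e_i/\sigma$ against order flow gives $x_i+Z_i$. A deviation in $W/\sigma$ orthogonal to the $e_i$ changes neither prices nor profit. Our equilibria are thus equilibria of their game with signed payoffs, except that we do not require continuity in the signal. We use none of their results.

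## 3 The Market Maker's Inference

### 3.1 The Posterior and Pricing Rule

Fix $d$ and an isotropic equilibrium. The cost has the form $C_\pi(x)=C(|x|)$, so an optimal order points in the direction $\theta=v/\rho$. We call $\rho$ the insider's *type*, denote its essential supremum by $\bar\rho$, and write
$$
\phi(t)=\sup_{b\ge0}\{tb-C(b)\}.
$$
For $0<t<\bar\rho$ the supremum is attained, because $\phi$ is finite at some larger type. Let $b(t)$ be the smallest maximizer. It is a subgradient of $\phi$, so it is nondecreasing, and it is the only maximizer outside a countable set of types. Hence $x=b(\rho)\theta$ almost surely.

Put $M(\kappa)=\mathbb Ee^{\kappa\theta_1}$ and $A=M'/M$. Given an order of size $b$, the statistic $S=|Y|$ has density
$$
f_b(s)=c_d\,s^{d-1}e^{-(s^2+b^2)/2}M(bs).
$$
Its unconditional density is $f(s)=\mathbb Ef_{b(\rho)}(s)$. The posterior of $\rho$ depends on $Y$ only through $S$, and $\mathbb E[\theta\mid\rho,Y]=A(b(\rho)S)\,Y/S$. Therefore $P=p(S)Y/S$, and
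$$
p(s)=\mathbb E[\rho A(b(\rho)s)\mid S=s],\qquad C(b)=\int_0^\infty bA(bs)\,p(s)f_b(s)\,ds. \tag{2}
$$

We recall some classical facts about the Bessel function $M=M_d$ (Watson, 1944; Amos, 1974). It satisfies
$$
M''+\tfrac{d-1}{\kappa}M'=M,\qquad M_d'=\tfrac{\kappa}{d}M_{d+2},\qquad M(\kappa)=\prod_n(1+\kappa^2/j_n^2),
$$
with real $j_n$. The function $A$ increases from $0$ to $1$. By the product formula, $A(\kappa)/\kappa$ decreases from $1/d$. Since $A'=1-A^2-(d-1)A/\kappa$, we get
$$
0\le A'\le A/\kappa,\qquad (d-1)A\le\kappa(1-A^2)\le dA. \tag{3}
$$
It follows that $A_{d+2}=M''/M'-1/\kappa\le A_d$. Since also $M''=M_{d+2}/d+\kappa^2M_{d+4}/(d(d+2))$,
$$
M''/M'\le A+1/\kappa,\qquad M'''/M''\le A+2/\kappa. \tag{4}
$$

Differentiating the first formula in (2) and dropping the term that contains $A'$ gives
$$
p'(s)\ge \operatorname{Cov}\big(\rho A(b(\rho)s),\;b(\rho)A(b(\rho)s)\,\big|\,S=s\big)\ge0. \tag{5}
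$$
The last inequality holds because both arguments are nondecreasing in $\rho$.

### 3.2 What the Size of Order Flow Reveals

To an order size $b>0$ we attach
$$
\zeta=\sqrt{d+b^2},\qquad \alpha=b/\zeta,\qquad N(s)=1+(s-\zeta)_+,\qquad \ell_b(s)=\partial_b\log f_b(s)=sA(bs)-b.
$$
We write $\zeta(t)$ for the value attached to $b(t)$. In probabilistic statements, $b,\zeta,\alpha$ belong to the random type $\rho$. The symbol $\lesssim$ denotes an inequality up to a constant that depends on neither $d$ nor the equilibrium.

The next lemma says that the market maker observes $\zeta$ with an error of order one.

**Lemma 3.1.** *The following hold with absolute constants.*

*(i) $f_b(s)\lesssim e^{-(s-\zeta)^2/4}$ for $s>0$, and $f_b(s)\gtrsim e^{-2(s-\zeta)^2}$ for $s\ge\sqrt d$. Also $|f_b'|\lesssim Nf_b$ on $[\zeta,\infty)$.*

*(ii) $\alpha\min(1,s/\zeta)\le A(bs)\le b\max(s,\zeta)/(\zeta^2-1)$. Consequently $A(bs)\lesssim\alpha N$ and $\ell_b\lesssim\alpha N^2$.*

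*(iii) If $\tilde b>b$, then $f_{\tilde b}/f_b$ is increasing.*

*Proof.* The map $a\mapsto a/(1-a^2)$ is increasing. So (3) gives $A(b\zeta)\ge b/\zeta$ and $A(b\zeta_-)\le b/\zeta_-$, where $\zeta_-^2=\zeta^2-1$. The monotonicity of $A(\kappa)$ and of $A(\kappa)/\kappa$ now gives the two-sided bound in (ii). With $u=(s-\zeta)_+$, it follows that
$$
\ell_b(s)\le \frac{b(2\zeta u+u^2+1)}{\zeta^2-1}\lesssim\alpha N^2.
$$

Next, $(\log f_b)'(s)=(d-1)/s-s+bA(bs)$. This is increasing in $b$, which proves (iii). By (ii), its value at $\zeta$ lies in $[-1/\zeta,0]$. Its derivative is at least $-2$ for $s\ge\sqrt d$. Its derivative is at most $-1$ everywhere, because
$$
s^{d-1}M(bs)\ \propto\ s\int_{-s}^se^{bw}(s^2-w^2)^{(d-3)/2}\,dw
$$
is log-concave in $s$. Indeed, marginals of log-concave functions are log-concave (Prékopa, 1973).

Thus $f_b(\zeta+u)\le f_b(\zeta)e^{|u|-u^2/2}$, and $f_b(\zeta+u)\ge f_b(\zeta)e^{-|u|-u^2}$ when $\zeta+u\ge\sqrt d$. Integrating shows that $f_b(\zeta)$ is bounded above and below, and (i) follows. ∎

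## 4 The Insider's Portfolio Choice

### 4.1 Expected Profit

The insider earns what the noise traders lose. Monteiro and Tourky (2026, Proposition 5.1) prove this with replicas for one Gaussian asset. The version below holds for any $d$ and needs no symmetry.

**Lemma 4.1.** *If a strategy satisfies $x\cdot v-C_\pi(x)\ge0$ almost surely, then $\mathbb E[x\cdot v-C_\pi(x)]=\mathbb E[Z\cdot P]$. In particular, in every equilibrium,*
$$
\Pi^2\le d\,\mathbb E|P|^2\le d\,\mathbb E|v|^2. \tag{6}
$$

*Proof.* The expected profit on $\{|x|\le a\}$ is $\mathbb E[x\cdot(v-v');|x|\le a]$. By exchangeability, this equals
$$
\tfrac12\mathbb E[(x-x')\cdot(v-v');\,|x|,|x'|\le a]+\mathbb E[x\cdot(v-v');\,|x|\le a<|x'|].
$$
Since $x-x'=Z'-Z$, the first term converges to $\mathbb E[Z\cdot v']=\mathbb E[Z\cdot P]$ as $a\to\infty$.

The second term is at most $a\,g(a)$ in absolute value, where $g(a)=\mathbb E[|v-v'|;|x|\le a<|x'|]$. We have $\int_0^\infty g\le\mathbb E[|v-v'|\,|Z-Z'|]<\infty$, so $a\,g(a)\to0$ along some sequence $a\to\infty$. Monotone convergence completes the proof. ∎

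### 4.2 First-Order Condition

We return to an isotropic equilibrium.

**Lemma 4.2.** *For $0<t<\bar\rho$, we have $b(t)>0$, $\phi(t)>0$ and $C'(b(t))=t$. For every $b>0$,*
$$
C'(b)=\int_0^\infty k_b\,ds,\qquad C''(b)\le\int_0^\infty k_b\,(\ell_b+3/b)\,ds, \tag{7}
$$
*where*
$$
k_b(s)=\Big[\Big(1+\frac{d-1}{s^2}\Big)p(s)M'(bs)+b\,p'(s)M''(bs)\Big]\frac{f_b(s)}{M(bs)}\ \ge0.
$$

*Proof.* By (2) and $A(\kappa)\le\kappa/d$, we have $C(b)=O(b^2)$ as $b\to0$. This gives the first three assertions.

Write $C(b)=b\,\mathbb E[p(S)U]$, where $Y=(b,0,\dots,0)+Z$ and $U=Y_1/S$. Then
$$
C'(b)=\mathbb E\big[p(S)U+b\,p'(S)U^2+b\,p(S)(1-U^2)/S\big].
$$
Given $S=s$, the means of $U$, $U^2$ and $1-U^2$ are $M'/M$, $M''/M$ and $(d-1)M'/(\kappa M)$, evaluated at $\kappa=bs$. This gives the first formula in (7).

Since $\partial_b\log(f_b(s)/M(bs))=-b$, the bounds (4) give $\partial_bk_b\le k_b(\ell_b+3/b)$. The growth bound (1) and the monotonicity of $p$ justify the differentiations under the integral sign. ∎

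### 4.3 No Pooling at Large Orders

The next proposition is the main estimate. Two groups of distinctly different types can submit orders of statistically similar size only if that size is $O(d^{3/8})$. The groups may be arbitrarily rare.

**Proposition 4.3.** *For each $\Gamma\ge1$ there is a constant $K_\Gamma$, independent of $d$, the prior and the isotropic equilibrium, with the following property. Suppose that $0<t_0<t_1<t_2<t_3<\bar\rho$ and $m>0$ satisfy:*

*(a) $t_2\le\Gamma t_0$ and $t_2-t_1\ge t_0/\Gamma$;*

*(b) $\mathbb P(t_0\le\rho\le t_1)\ge m$, $\ \mathbb P(t_2\le\rho\le t_3)\ge m$, and $\mathbb E[\rho^2;\rho>t_0]\le\Gamma mt_0^2$;*

*(c) $f(s)\le\Gamma m$ for all $s\ge\zeta(t_0)$;*

*(d) $\zeta(t_3)-\zeta(t_0)\le\Gamma$.*

*Then $b(t_0)\le K_\Gamma\,d^{3/8}$.*

*Proof.* Constants in this proof depend only on $\Gamma$. Put $t=t_0$ and $\Delta=b(t_2)-b(t_1)$, which is positive by the first-order condition. Apply the mean value theorem between $b(t_1)$ and the first later point at which $C'=t_2$. This gives $b\in(b(t_1),b(t_2))$ with
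$$
C'(b)\lesssim t,\qquad C''(b)\gtrsim t/\Delta. \tag{8}
$$
Throughout the proof, $\zeta,\alpha,N$ are attached to this fixed $b$.

It suffices to bound
$$
c=b\alpha^3=b^4/(d+b^2)^{3/2},
$$
since $c\lesssim1$ implies $b\lesssim d^{3/8}$. We may assume $c\ge1$, so that $b\ge b\alpha\ge1$.

*Step 1: Pooling requires large curvature.* Let $s\in[\zeta,\zeta+1]$. By (d) and Lemma 3.1(i), $f_{b(\rho)}(s)\gtrsim1$ for all $\rho\in[t_0,t_3]$. By (b) and (c), each of the intervals $[t_0,t_1]$ and $[t_2,t_3]$ then has posterior probability $\gtrsim1$ given $S=s$.

On the upper interval, $A(b(\rho)s)\ge A(b\zeta)\ge\alpha$. So, from the lower interval to the upper one, the two arguments of the covariance in (5) rise by at least $(t_2-t_1)\alpha$ and $\Delta\alpha$. Both are nondecreasing in $\rho$, and hence $p'(s)\gtrsim t\alpha^2\Delta$.

Since $M''/M\ge A^2$, formulas (7) and (8) give
$$
t\gtrsim C'(b)\ge b\alpha^2\int_\zeta^{\zeta+1}p'f_b\,ds\gtrsim b\alpha^4t\Delta.
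$$
Thus $1/\Delta\gtrsim c\alpha$, and
$$
C''(b)\gtrsim c\,\alpha t. \tag{9}
$$

*Step 2: A bound on prices.* We claim that
$$
p(s)\lesssim\alpha t\,N^2f_b(s)^{-1/2}\qquad(s\ge\zeta). \tag{10}
$$
For $\rho\in[t_2,t_3]$, the ratio $f_{b(\rho)}/f_b$ is increasing and is $\gtrsim1$ at $\zeta$. Hence $f(s)\gtrsim mf_b(s)$ for $s\ge\zeta$.

If $b(\rho)>b$, convexity of $b\mapsto\sqrt{d+b^2}$ gives
$$
\frac{b(\rho)}{b}\le1+\frac{\zeta(\rho)-\zeta}{b\alpha}\le N(s)\,(1+|s-\zeta(\rho)|).
$$
Also $A(b(\rho)s)\le\max(1,b(\rho)/b)\,A(bs)$, and types $\rho\le t$ have $b(\rho)\le b$. Therefore
$$
p(s)\lesssim\alpha N^2\Big(t+\mathbb E\big[\rho\,(1+|s-\zeta(\rho)|)\mathbf 1_{\rho>t}\,\big|\,S=s\big]\Big).
$$
By Cauchy–Schwarz, Lemma 3.1(i) and (b), the square of this conditional expectation is at most
$$
\frac{\mathbb E[\rho^2(1+|s-\zeta(\rho)|)^2f_{b(\rho)}(s);\,\rho>t]}{f(s)}\lesssim\frac{mt^2}{mf_b(s)}.
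$$
Since $f_b\lesssim1$, this proves (10).

*Step 3: Bayes' rule limits curvature.* For $s\ge\zeta$, we have $(M''/M)(bs)\le A(bs)/(bs)+A(bs)^2\lesssim\alpha^2N^2$. Hence, on this range,
$$
k_b\lesssim(\alpha Np+b\alpha^2N^2p')f_b.
$$
Integration by parts, Lemma 3.1(i) and (10) give
$$
\int_\zeta^\infty p'N^6f_b\le\int_\zeta^\infty pN^6|f_b'|\lesssim\int_\zeta^\infty pN^7f_b\lesssim\alpha t.
$$
On $[0,\zeta]$ we have $N=1$, and $\int k_b\lesssim t$ by (8). Altogether,
$$
\int_0^\infty k_bN^4\lesssim t+\alpha^2t+b\alpha^3t\lesssim ct.
$$
Finally, $\ell_b+3/b\lesssim\alpha N^2$. So (7) and Cauchy–Schwarz give
$$
C''(b)\lesssim\alpha\Big(\int k_b\Big)^{1/2}\Big(\int k_bN^4\Big)^{1/2}\lesssim\sqrt c\,\alpha t.
$$
Comparing with (9) yields $c\lesssim1$. ∎

## 5 Limiting Signaling Game

Take one isotropic equilibrium for each $d$. Define
$$
\Phi_d(u)=\frac{\phi(u\sqrt d)}{d},\qquad \beta=\frac{b}{\sqrt d},\qquad \psi(\beta)=\frac{\beta}{1+\beta^2}.
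$$
Thus $\Phi_d$ is the value per asset, $\beta$ is the trading intensity per asset, and $\alpha^2=\beta^2/(1+\beta^2)$.

**Proposition 5.1.** *Every subsequence has a further subsequence along which $(r,\alpha)$ converges in law to a pair $(R,\alpha_*)$, and $\Phi_d$ converges locally uniformly on $(0,\bar R)$ to a convex nondecreasing function $\Phi$. Along it,*
$$
\mathrm{IE}\to\mathbb E[R^2\alpha_*^2]/\mathbb ER^2. \tag{11}
$$
*Almost surely on $\{R<\bar R\}$, the intensity $\beta_*=\alpha_*/\sqrt{1-\alpha_*^2}$ is finite and*
$$
\beta_*\in\partial\Phi(R),\qquad \Phi(R)=R\,\psi(\beta_*). \tag{12}
$$

The first condition in (12) is incentive compatibility. The second says that each type earns what he would earn if his scale were public.

*Proof. Step 1: Active types are recognized.* By Lemma 3.1(i), $S-\zeta$ and $S-\zeta'$ are bounded in probability. Since $\alpha^2=1-d/\zeta^2$, it follows that $\alpha-\alpha'\to0$ in probability. We claim that $\alpha(r-r')\to0$ in probability.

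Suppose not. By tightness and exchangeability, there are $\varepsilon>0$, $L<\infty$ and $0<u_0<u_1<u_2$ such that
$$
\mathcal E=\{u_0<r<u_1,\ \ r'>u_2,\ \ \alpha>\varepsilon,\ \ \zeta'-\zeta\le L\}
$$
has probability at least $2\varepsilon$ for infinitely many $d$. Put $t_1=u_1\sqrt d$ and $t_2=u_2\sqrt d$. Let $t_0$ and $t_3$ be medians of $\rho$ and $\rho'$ given $\mathcal E$. Both conditional laws are atomless, so $u_0\sqrt d<t_0<t_1<t_2<t_3<\bar\rho$.

Some outcome in $\mathcal E$ has $\rho\le t_0$. This gives $b(t_0)\ge\varepsilon\sqrt d$ and $\zeta(t_2)-\zeta(t_0)\le L$. Some outcome has $\rho'\ge t_3$, which gives $\zeta(t_3)-\zeta(t_1)\le L$. Since $f\lesssim1$ and $\mathbb E\rho^2\lesssim d$, Proposition 4.3 applies with $m=\varepsilon$ and a fixed $\Gamma$. It gives $\varepsilon\sqrt d\le K_\Gamma d^{3/8}$, which fails for large $d$.

*Step 2: Prices and profits.* By Lemma 3.1(ii), $A(bS)-\alpha\to0$ in probability, and likewise for the replica. Step 1 then gives $r'A(b'S)-r\alpha\to0$ in probability. The convergence holds in $L^2$, because $r^2$ is uniformly integrable. Conditioning on $(\rho,S)$ yields
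$$
p(S)/\sqrt d-r\alpha\to0\quad\text{in }L^2. \tag{13}
$$
By (2), $\Phi_d(r)/\beta=r-\mathbb E[A(bS)p(S)\mid\rho]/\sqrt d$. Hence
$$
\Phi_d(r)/\beta-r(1-\alpha^2)\to0\quad\text{in }L^1. \tag{14}
$$

*Step 3: Compactness.* By (6), $\Phi_d(u)\,\mathbb P(r>u)\le(\mathbb Er^2)^{1/2}$. So the nonnegative convex functions $\Phi_d$ are, for large $d$, locally uniformly bounded on $(0,\bar R)$. We can therefore extract a subsequence with the two stated convergences. Along it, subgradients are locally bounded and their limits are subgradients of $\Phi$. Now (13) gives (11), and (14) gives (12). ∎

## 6 Equilibrium

The following theorem holds for all $d\ge1$ and does not use Assumption 1. As in single-asset existence proofs, we cap the orders and then remove the cap. Here the bound that is uniform in the cap comes from Lemma 4.1 and convexity.

**Theorem 6.1.** *Let $\mu$ have a finite second moment and give full mass to the interior $\mathcal O$ of the convex hull of its support. Let $\mathcal G$ be a compact group of orthogonal matrices preserving $\mu$. Then a $\mathcal G$-invariant equilibrium exists. In particular:*

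*(i) every finite-variance prior with a density admits a pure equilibrium;*

*(ii) every prior in Assumption 1 admits an isotropic equilibrium.*

*Proof. Step 1: Continuity.* Suppose strategies $\pi_n$ converge weakly to $\pi$. They share the marginal $\mu$, so $P_{\pi_n}\to P_\pi$ pointwise. By tightness, (1) holds with a common $B$. Dominated convergence gives $C_{\pi_n}\to C_\pi$ locally uniformly.

*Step 2: Capped orders.* The $\mathcal G$-invariant strategies with $|x|\le n$ form a nonempty, convex, weakly compact set. On this set, $\int(x\cdot v-C_\pi(x))\,d\tilde\pi$ is jointly continuous in $(\tilde\pi,\pi)$ and affine in $\tilde\pi$. The Kakutani–Fan–Glicksberg theorem gives a $\pi_n$ that is a best response to itself within the set.

Put $\phi_n(v)=\max_{|x|\le n}\{x\cdot v-C_{\pi_n}(x)\}$. Averaging a measurable selection of maximizers over $\mathcal G$ gives an invariant strategy that earns $\int\phi_n\,d\mu$. Hence $x$ attains $\phi_n(v)$ for $\pi_n$-almost every $(v,x)$. Lemma 4.1 now gives
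$$
\int\phi_n\,d\mu\le(d\,\mathbb E|v|^2)^{1/2}.
$$

*Step 3: Removing the cap.* For $w\in\mathcal O$ and a unit vector $e$, the mass $\mu\{v:e\cdot(v-w)>0\}$ is positive. It is lower semicontinuous in $(w,e)$, so it is bounded below when $w$ ranges over a compact subset of $\mathcal O$. By convexity, $\phi_n\ge\phi_n(w)$ on one of these half-spaces.

The nonnegative functions $\phi_n$ are therefore locally uniformly bounded on $\mathcal O$, and hence locally uniformly Lipschitz. Since $x\in\partial\phi_n(v)$ and $\mu(\mathcal O)=1$, the sequence $\pi_n$ is tight. Pass to a weak limit $\pi$, which is invariant. Each point of its support is a limit of points in the supports of the $\pi_n$. By Step 1, optimality passes to the limit, so $\pi$ is an equilibrium.

If $\mu$ has a density, then $\mu(\mathcal O)=1$ and $\phi$ is differentiable $\mu$-almost everywhere, so $x=\nabla\phi(v)$. Under Assumption 1, $\mathcal O=\{|v|<\bar\rho\}$ has full mass. ∎

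## 7 Price Discovery

### 7.1 Information Efficiency of Prices

**Theorem 7.1.** *Under Assumption 1, take any sequence of isotropic equilibria with $d\to\infty$.*

*(i) If $R$ is unbounded, then $\mathrm{IE}\to0$, $\ \Pi/d\to0$, and $|x|/\sqrt d\to0$ in probability.*

*(ii) If $v=RG$ and $R$ is bounded, then $\liminf\mathrm{IE}>0$.*

*Proof.* (i) Pass to a subsequence as in Proposition 5.1. By (12), there are arbitrarily large $u$ with $\Phi(u)=u\psi(\beta_u)$ for some $\beta_u\in\partial\Phi(u)$. Since $\psi\le\frac12$, the convex function $\Phi$ has a finite slope $\beta_\infty$ at infinity. Both $\Phi(u)/u$ and $\beta_u$ tend to $\beta_\infty$, so
$$
\beta_\infty=\frac{\beta_\infty}{1+\beta_\infty^2}.
$$
Thus $\beta_\infty=0$, and so $\beta_*=\alpha_*=0$ almost surely. The claims follow from (11) and (6).

(ii) Suppose $\mathrm{IE}\to0$ along a subsequence. By (11), we may assume $\mathbb P(|x|\le\sqrt d)\ge\frac12$ along it. Apply (1) with $F(v)=e^{|v|^2/(4\bar R^2)}$, whose mean is at most $2^{d/2}$. This gives $p(s)\lesssim s+\sqrt d$.

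By (2) and $A(\kappa)\le\kappa/d$, we get $C(b)\le Kb^2$ for $b\le\sqrt d$, with $K$ independent of $d$. An order of size $\varepsilon\sqrt d$ then guarantees $\Pi/d\ge\varepsilon\,\mathbb Er-K\varepsilon^2$. For small $\varepsilon$, this contradicts (6). ∎

**Corollary 7.2.** *(i) For every $\varepsilon>0$ there is a Gaussian mixture, within total variation distance $\varepsilon$ of $\mathcal N(0,I_d)$ for all $d$, for which $\mathrm{IE}\to0$ along every sequence of isotropic equilibria.*

*(ii) Let $v=RG$, and suppose instead that each asset is priced by a market maker who sees only its own order flow. Then there is an equilibrium in which $\mathrm{IE}$ is positive and independent of $d$.*

*Proof.* For (i), take an unbounded square-integrable $R$ with $\mathbb P(R=1)\ge1-\varepsilon$.

For (ii), take a one-asset equilibrium for the law of $v_1$ from Theorem 6.1 and play it in every market. This is optimal because the insider's objective is now additive across assets. The price is not constant, since otherwise profit would be unbounded. ∎

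With unbounded $R$ and many assets, letting the market maker see all order flows therefore makes isotropic equilibrium prices less informative than these separately set prices.

### 7.2 The Rate of Collapse

The next theorem covers the multivariate Student $t$ law with $\nu>2$ degrees of freedom. The exponents do not depend on $\nu$.

**Theorem 7.3.** *Let $v=RG$, where $t^\nu\mathbb P(R>t)$ has a finite positive limit as $t\to\infty$ for some $\nu>2$. There is a constant $K$, depending only on the law of $R$, such that every isotropic equilibrium with $d\ge3$ satisfies*
$$
|x|\le K d^{3/8}\big(1+\log_+(|v|/\sqrt d)\big)\quad\text{almost surely}. \tag{15}
$$
*For all large $d$, every isotropic equilibrium also satisfies*
$$
K^{-1}d^{-1/4}\le\mathrm{IE}\le Kd^{-1/4},\qquad K^{-1}d^{7/8}\le\Pi\le Kd^{7/8}.
$$

*Proof.* Choose an integer $n\ge1$ so that $\lambda=2^{1/n}$ satisfies $\delta:=1-\lambda^{-3}<4^{-\nu}$.

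Put $\chi=|G|/\sqrt d$ and $H(t)=t^\nu\mathbb P(R>t)$. Then $t^\nu\mathbb P(r>t)=\mathbb E[\chi^\nu H(t/\chi)]$. The function $H$ is bounded, and each moment of $\chi$ is bounded in $d$. So this expression converges to $H(\infty)\mathbb E\chi^\nu$ as $t\to\infty$, uniformly in $d$. Also $\mathbb E\chi^\nu\ge1$.

We can therefore fix $\tau$ so that, with $\tau_j=\tau\lambda^j\sqrt d$ and $m_j=\lambda^{-\nu j}$, we have for all $j\ge0$
$$
\mathbb P(\tau_j\le\rho\le\lambda^{1/3}\tau_j)\gtrsim m_j,\qquad \mathbb P(\lambda^{2/3}\tau_j\le\rho\le\tau_{j+1})\gtrsim m_j,\qquad \mathbb E[\rho^2;\rho>\tau_j]\lesssim m_j\tau_j^2. \tag{16}
$$
With $\tau_{-1}=0$, the block $I_j=(\tau_{j-1},\tau_j]$ has probability $\lesssim m_j$.

Put $\zeta_j=\zeta(\tau_j)$, and let $L\ge1$ be a constant to be fixed in Step 2. Call $j$ a *record* if
$$
\zeta_j-\zeta_i\ge L(j-i)\quad\text{for all }0\le i\le j.
$$
At a record, the types near $\tau_j$ are not hidden behind the more common lower types.

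*Step 1: A record with a large order propagates.* If $j$ is a record and $s\ge\zeta_j$, Lemma 3.1(i) gives
$$
f(s)\lesssim m_j+\sum_{i\le j}m_ie^{-(j-i)^2/4}\lesssim m_j.
$$
Apply Proposition 4.3 with $t_k=\lambda^{k/3}\tau_j$ for $k=0,\dots,3$, using (16). It gives a constant $K_L$ such that, at a record, $b(\tau_j)>K_Ld^{3/8}$ forces $\zeta_{j+1}-\zeta_j>L$. In that case $j+1$ is a record with an even larger order. By induction, all later indices are records.

*Step 2: Not all large indices can be records.* Let $j\ge1$ be a record. By Lemma 3.1(i),
$$
\mathbb P(\rho\in I_{j+1},\,S\le\zeta_j-\tfrac L2)+\mathbb P(\rho'\le\tau_{j-1},\,S>\zeta_j-\tfrac L2)\lesssim m_j\sum_{k\ge1}\lambda^{\nu k}e^{-L^2k^2/16},
$$
with a constant independent of $L$. So we can fix $L$, independently of $d$ and $j$, such that
$$
\mathcal E_j=\{S>\zeta_j-L/2,\ \rho'>\tau_{j-1}\}
$$
has probability at least $\lambda^{-1/2}$ given $\rho\in I_{j+1}$.

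Now fix $d$, and suppose that all large $j$ are records. Then $\zeta_j\to\infty$ and $b(\tau_j)\to\infty$. For large $j$, on $\mathcal E_j\cap\{\rho\in I_{j+1}\}$, we therefore have $A(bS)A(b'S)\ge\lambda^{-1/2}$ and $\rho'/\rho\ge\lambda^{-2}$. By (2),
$$
\frac{\phi(\rho)}{\rho\,b(\rho)}=1-\mathbb E\Big[\frac{\rho'}{\rho}A(bS)A(b'S)\,\Big|\,\rho\Big].
$$
Averaging over $I_{j+1}$ produces a type $w_j\in I_{j+1}$ with $\phi(w_j)\le\delta\,w_jb(w_j)$. Since $w_{j+n+1}\ge2w_j$, convexity gives
$$
\phi(w_{j+n+1})\ge w_jb(w_j)\ge\phi(w_j)/\delta>0.
$$
On the other hand, $\phi(w_j)\,\mathbb P(\rho>w_j)\le\Pi<\infty$, so $\phi(w_j)=O(\lambda^{\nu j})$. This is a contradiction, because $\lambda^{\nu(n+1)}\le4^\nu<1/\delta$.

*Step 3: Upper bounds.* By Steps 1 and 2, every record $i$ has $b(\tau_i)\lesssim d^{3/8}$, and so $\zeta_i-\sqrt d\lesssim d^{1/4}$. For arbitrary $j$, an index $i\le j$ that maximizes $\zeta_i-Li$ is a record, and $\zeta_j\le\zeta_i+Lj$. Hence
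$$
\zeta(\rho)-\sqrt d\lesssim d^{1/4}+\log_+r.
$$
Since $b^2=\zeta^2-d$, this proves (15).

By (2), Jensen's inequality and Lemma 3.1,
$$
\mathbb E|P|^2\le\mathbb E[\rho^2A(bS)^2]\lesssim\mathbb E[r^2b^2]\lesssim d^{3/4}.
$$
This is the upper bound on $\mathrm{IE}$. The upper bound on $\Pi$ follows from (6).

*Step 4: Lower bounds.* Let $J(b)=(\int p^2f_b)^{1/2}$, so that $\mathbb EJ(b)^2=\mathbb E|P|^2\lesssim d^{3/4}$. By (3), $\partial_b\log(bA(bs)f_b(s))\le2/b+\ell_b(s)$. So (2), Lemma 3.1 and Cauchy–Schwarz give
$$
C(b)\lesssim \frac{b^2}{\sqrt d}\,J(b),\qquad C'(b)\lesssim(\alpha+b\alpha^2)J(b)\le\Big(1+\frac{b^3}{d}\Big)J(b).
$$
With probability at least $\frac12$, both $J(b)\lesssim d^{3/8}$ and $\rho\gtrsim\sqrt d$. On that event, $C'(b)=\rho$ forces $b\gtrsim d^{3/8}$ when $d$ is large. Thus $\mathbb E[\rho b]\gtrsim d^{7/8}$.

By (15), $\mathbb EC(b)\lesssim d^{5/8}$. Hence $\Pi\gtrsim d^{7/8}$, and (6) gives $\mathbb E|P|^2\gtrsim d^{3/4}$. ∎

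**Price Impact.** Gaussian integration by parts, isotropy and Lemma 4.1 show that the average price-impact matrix is $\mathbb E[DP_\pi(Y)]=(\Pi/d)I_d$. Under Theorem 7.3, Kyle's lambda thus has order $d^{-1/8}$. The market becomes arbitrarily deep for noise traders, while the insider's order per asset vanishes.

**Remark 7.4.** In Section 2.3, take $\sigma$ constant and $\eta_0$ orthogonal to the $e_i$. The strategy proposed by Keller and Tseng (2026) is then a fixed positive multiple of $v$. By (15), it is not an equilibrium when $R$ has a power tail and $d\ge3$. Their equilibrium formula therefore does not extend to these priors.

### 7.3 Insider Equilibrium Strategy under Bounded Volatility

The last theorem applies in particular to spherical mixtures.

**Theorem 7.5.** *Under Assumption 1, let $R$ be atomless with support $[\underline R,\bar R]$, where $\bar R<\infty$, and let $|v|\le\bar R\sqrt d$ almost surely. Define $q(u)\in(0,\frac12]$ by*
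$$
\frac{u}{\bar R}=\frac1{2q(u)}\exp\Big(1-\frac1{2q(u)}\Big). \tag{17}
$$
*Then, along every sequence of isotropic equilibria,*
$$
\frac{b(u\sqrt d)^2}{d}\to\frac{q(u)}{1-q(u)}\quad(\underline R<u<\bar R),\qquad \mathrm{IE}\to\frac{\mathbb E[R^2q(R)]}{\mathbb ER^2}<\frac12.
$$

*Proof.* It suffices to identify the limit along a subsequence as in Proposition 5.1.

*Step 1: A differential equation.* Relation (12) holds on a dense subset of $(\underline R,\bar R)$. Let $\beta(u)$ be the right derivative of $\Phi$. Taking limits from the right gives $\Phi(u)/u=\psi(\beta(u))$ throughout the interval.

The right derivative of $\Phi(u)/u$ is $(\beta-\psi(\beta))/u$, which is positive when $\beta>0$. As $\beta$ is nondecreasing and $\psi$ decreases on $[1,\infty)$, this forces $\beta<1$. So $\beta=\psi^{-1}(\Phi(u)/u)$ is continuous, hence $C^1$, and
$$
u\,\psi'(\beta)\,\beta'=\beta-\psi(\beta).
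$$
For $q=\beta^2/(1+\beta^2)>0$, this reads $d\log u/dq=(1-2q)/(2q^2)$. Hence either $\beta\equiv0$, or (17) holds with some constant in place of $\bar R$. It remains to show that $\bar\beta:=\beta(\bar R-)$ equals $1$.

*Step 2: The top type is undistorted.* Suppose $\bar\beta<1$, and put $\bar z=(1+\bar\beta^2)^{1/2}$. The functions $g_d(z)=p(z\sqrt d)/(\bar R\sqrt d)$ are nondecreasing with values in $[0,1)$. By Helly's theorem, we may assume that they converge pointwise to some $g$.

Take $a\in(\bar\beta,1)$ such that $g$ is continuous at $z=(1+a^2)^{1/2}$. By (2) and Lemma 3.1, $C(a\sqrt d)/d\to\bar Ra^2g(z)/z$. No type near $\bar R$ gains by choosing intensity $a$, so
$$
a-a^2g(z)/z\le\psi(\bar\beta)<\psi(a)=a-a^3/z^2.
$$
Thus $g(z)>a/z$. Equivalently, $1-g(z)^2<z^{-2}$ for almost every $z\in(\bar z,\sqrt2)$.

Such prices are inconsistent with Bayes' rule. By (3) and Jensen's inequality, with $s=z\sqrt d$,
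$$
s(\log f)'(s)=d-1-s^2+\mathbb E[bsA(bs)\mid S=s]\ge\frac{d-1}{1-g_d(z)^2}-s^2.
$$
Here we used $\mathbb E[A(bs)\mid S=s]\ge g_d(z)$. So $h_d(z)=d^{-1}\log f(z\sqrt d)$ satisfies $h_d'(z)\ge-z$ everywhere, and $\liminf h_d'>0$ almost everywhere on $(\bar z,\sqrt2)$.

The point $\bar z$ lies in the support of the limit law of $S/\sqrt d$. Hence there are $z_d\to\bar z$ with $\liminf h_d(z_d)\ge0$. Fatou's lemma now gives $\liminf h_d(\sqrt2)>0$, which contradicts $f\lesssim1$.

Therefore $\bar\beta=1$ and (17) holds. The two limits follow from the convergence of subgradients and from (11). ∎

A type's limiting behavior depends on the prior only through $\bar R$, however unlikely the types near $\bar R$ may be. The revealed shares at $u/\bar R=1,\ 0.9,\ 0.5$ and $0.1$ are about $0.50,\ 0.33,\ 0.19$ and $0.10$.

## 8 Conclusion

With many assets, the market maker can measure how hard the insider trades even though he cannot tell what the insider trades. In isotropic equilibria, this turns Kyle's game into a signaling game over the scale of private information. The outcome depends on the largest possible scale, and price discovery vanishes when there is none.

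Three questions remain open. We have not shown that the collapse extends to non-isotropic equilibria, for which the monotonicity in (5) is unavailable. The limit results do not cover priors with a general covariance matrix. Finally, the rate of collapse is unknown when $R$ is unbounded with tails lighter than any power.
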